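# Permuted preconditioning for planar Neumann boundary control with arbitrary coefficient contrast on nonobtuse meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block triangular preconditioner is constructed for Neumann boundary control of a scalar diffusion equation in a simply connected polygon, discretized by linear elements on a shape-regular mesh without obtuse angles. The coefficient is any function with values in $[1,\kappa]$, the state is observed on any nonempty union of elements, and the regularization parameter is any $\beta\in(0,1]$. With high probability, the eigenvalues of the preconditioned matrix lie in $[0.95,4.25]$. The construction is randomized and uses $O(\ell^4+\ell^2\log(\kappa/\beta))$ PDE solves, where $\ell=\log(1/h)$ and $h$ is the smallest mesh size. A problem with $n$ nodes can therefore be solved to accuracy $\varepsilon$ in an expected $n\,\mathrm{polylog}(\kappa/(\beta h\varepsilon))$ arithmetic operations. The proof rests on an inequality for all planar resistor networks: of two crossing blocks of the Dirichlet-to-Neumann matrix, at least one has singular values that decay exponentially at a universal rate.

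## 1 Introduction

Saddle point problems in PDE-constrained optimization become ill-conditioned as the mesh size $h$ or the regularization parameter $\beta$ decreases, and as the contrast $\kappa$ of the coefficient increases. For distributed control and observation, Schöberl and Zulehner [2] and Pearson and Wathen [3] constructed preconditioners that are robust in $h$ and $\beta$. The analysis in [3] is algebraic, so it also holds for every diffusion coefficient.

Boundary control has proved harder. The preconditioners of Rees, Dollar and Wathen [4] and of Pearson, Stoll and Wathen [5] deteriorate as the parameters decrease. Sogn and Zulehner [7], following Mardal, Nielsen and Nordaas [6], obtained robustness by using continuously differentiable elements and a fourth order operator. Wang, Zhang and Chen [1] permuted the system so that only a boundary-sized part of the spectrum differs from 1. They described the iteration numbers in their experiments as roughly logarithmic in $1/\beta$, although their eigenvalue bound grows like $\beta^{-1}h^{-1}$.

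One may try to compress the boundary-sized part by hierarchical matrices. The rank bounds of Bebendorf and Hackbusch [8] allow rough coefficients but grow as a power of $\kappa$. The recovery method of Schäfer and Owhadi [9] also depends on the ellipticity bounds. Bebendorf [10] removed the contrast by measuring the error in coefficient-dependent norms. For the control problem, the best bound known to us that contains no power of $\kappa$ or $1/\beta$ is that of nested dissection [11]. It is $O(n^{3/2})$ for $n$ nodes, or $O(n^{\omega/2})$ with matrix multiplication exponent $\omega$.

This paper gives a randomized method of nearly linear cost for scalar coefficients on nonobtuse, shape-regular triangulations of simply connected polygons. Its condition number is below 4.5, and its number of PDE solves grows only linearly in $\log(\kappa/\beta)$. No assumption is made on the geometry of the coefficient.

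The main step is the crossing inequality of Theorem 1. It implies that the Dirichlet-to-Neumann matrix of every planar network is close to a hierarchical matrix whose rank is independent of the contrast and of the number of interior nodes (Theorem 2). The partition has to depend on the network, and it is found by bisection.

The link between signs and disjoint paths in planar networks is classical; see Curtis, Ingerman and Morrow [12] and, for random walks, Fomin [13]. Planar topology was used to control the growth of solutions in [14,15]. We have not found Theorem 1 or Theorem 2 in the literature. The remaining tools are known: peeling [16], randomized range finding [17] and hierarchical matrix algebra [18].

Section 2 states the problem and reviews earlier preconditioners. Section 3 permutes the system and establishes the structure of its Schur complement. Section 4 constructs and analyzes the preconditioner. Section 5 gives two examples, and Section 6 concludes.

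## 2 Problem formulation

We consider the problem

$$\min_{y,u}\ \frac12\|y-y_d\|^2_{L_2(\Omega_o)}+\frac\beta2\|u\|^2_{L_2(\partial\Omega)}$$

subject to

$$-\nabla\cdot(a\nabla y)=f\ \text{ in }\Omega,\qquad a\,\frac{\partial y}{\partial n}=u\ \text{ on }\partial\Omega .$$

The problem in [1] has $a=1$ and $\Omega_o=\Omega$.

### 2.1 Discretization

We make the following assumptions.

- **(A1)** $\Omega\subset\mathbb R^2$ is a simply connected Lipschitz polygon.
- **(A2)** The triangulation is shape-regular and has no obtuse angle. Its shortest edge has length $h\le 1/2$. It need not be quasi-uniform.
- **(A3)** The coefficient $a$ is scalar and measurable with $1\le a\le\kappa$, the set $\Omega_o$ is a nonempty union of triangles, and $0<\beta\le1$.

The $n$ nodes consist of the interior nodes $\mathcal I$ and the $m$ boundary nodes $\mathcal B$. Continuous linear elements for all variables give

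$$
\begin{pmatrix}M&0&K\\0&\beta M_b&-N_b^T\\K&-N_b&0\end{pmatrix}
\begin{pmatrix}\mathbf y\\\mathbf u\\\mathbf p\end{pmatrix}
=\begin{pmatrix}\mathbf b\\0\\\mathbf f\end{pmatrix}. \tag{1}
$$

Here $K$ is the stiffness matrix, $M$ is the mass matrix of $\Omega_o$, and $M_b$ is the boundary mass matrix. The boundary rows of $N_b$ form $M_b$, and its other rows vanish.

We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|$ for the spectral norm. The $k$th singular value $\sigma_k$ is zero if $k$ exceeds a dimension of the matrix. Constants in $O(\cdot)$ and $\lesssim$ depend only on $\Omega$ and the shape regularity. We put $\ell=\log_2(1/h)$.

By (A2), the off-diagonal entries of $K$ are nonpositive, and $K\mathbf 1=0$. Scaling and the Poincaré and Friedrichs inequalities give

$$n\lesssim h^{-2},\quad \|K\|\lesssim\kappa,\quad \|K_{\mathcal{II}}^{-1}\|\lesssim h^{-2},\quad y^TKy\gtrsim h^2\min_t|y-t\mathbf 1|^2. \tag{2}$$

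A *solve* means a solve with $K_{\mathcal{II}}$, which is a grounded graph Laplacian. We use the following result [19,20]. After a randomized setup that succeeds with probability $1-O(1/n)$, a solve to relative accuracy $\eta$ in the energy norm costs $n\,\mathrm{polylog}(n)\log(1/\eta)$ operations. The setup costs $n\,\mathrm{polylog}(n)$ operations. These costs are expectations and do not depend on the weights.

We count exact arithmetic operations. A Gaussian sample has unit cost, and the SVD of a $p\times j$ matrix costs $O(pj^2)$.

### 2.2 Preconditioning theory for block matrices

Let $A_{11}$ and $\widehat S$ be nonsingular, and let $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$. As in Ipsen [21],

$$
\mathcal A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\quad
\widehat{\mathcal P}=\begin{pmatrix}A_{11}&A_{12}\\0&\widehat S\end{pmatrix},\quad
\mathcal A\widehat{\mathcal P}^{-1}=\begin{pmatrix}I&0\\A_{21}A_{11}^{-1}&S\widehat S^{-1}\end{pmatrix}. \tag{3}
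$$

Thus we need an easily inverted pivot $A_{11}$ and a good approximation $\widehat S$.

### 2.3 Previous work

In [4,5] the pivot is $\mathrm{diag}(M,\beta M_b)$, which leads to the matrix $KM^{-1}K+\beta^{-1}N_bM_b^{-1}N_b^T$. Its second term is dropped in [4] and matched by a product in [5].

In [1] the singular matrix $K$ is bordered by a mean value condition and then used as the pivot. The multiplier of that condition is left free, so the extended system also admits controls that violate $\mathbf 1^T(\mathbf f+N_b\mathbf u)=0$. We keep the idea of permuting, but apply it to (1) itself with the pivot $K_{\mathcal{II}}$.

## 3 Permuted system

### 3.1 Reduction to the boundary

Order the unknowns as $(\mathbf y_{\mathcal I},\mathbf u,\mathbf p_{\mathcal B},\mathbf p_{\mathcal I},\mathbf y_{\mathcal B})$. After a permutation of rows, the matrix in (1) becomes

$$
\mathcal A=\left(\begin{array}{cccc|c}
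K_{\mathcal{II}}&0&0&0&K_{\mathcal{IB}}\\
K_{\mathcal{BI}}&-M_b&0&0&K_{\mathcal{BB}}\\
0&\beta M_b&-M_b&0&0\\
M_{\mathcal{II}}&0&K_{\mathcal{IB}}&K_{\mathcal{II}}&M_{\mathcal{IB}}\\\hline
M_{\mathcal{BI}}&0&K_{\mathcal{BB}}&K_{\mathcal{BI}}&M_{\mathcal{BB}}
\end{array}\right). \tag{4}
$$

The pivot $A_{11}$ is block triangular and nonsingular, of order $2n$. Let $E$ extend boundary values $g$ by the interior values $-K_{\mathcal{II}}^{-1}K_{\mathcal{IB}}g$. Then $\Lambda=E^TKE$ is the Dirichlet-to-Neumann matrix. Forward substitution gives

$$S=E^TME+\beta\Lambda M_b^{-1}\Lambda .$$

Let $W$ be one quarter of the lumped form of $M$, and let $L$ be the lumped form of $M_b$. Put

$$\Gamma=E^TWE,\qquad S_0=\Gamma+\beta\Lambda L^{-1}\Lambda .$$

By the discrete maximum principle, the rows of $E$ are probability vectors. Hence $\|W^{1/2}E\|^2\le\operatorname{tr}W\lesssim1$.

**Lemma 1.** *Under (A1)–(A3), $S_0\preceq S\preceq4S_0$ and $\lambda_{\min}(S_0)\gtrsim\beta h^8$.*

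*Proof.* The element matrices give $W\preceq M\preceq4W$ and $L/3\preceq M_b\preceq L$. This proves the first claim.

Suppose that $g^TS_0g\le1$, and write $g=t\mathbf 1+g_0$ with $g_0\perp\mathbf 1$. By (2), $g_0^T\Lambda g_0\gtrsim h^2|g_0|^2$. Since $|\Lambda g_0|=|\Lambda g|\lesssim\beta^{-1/2}$, we get $|g_0|\lesssim\beta^{-1/2}h^{-2}$. Moreover,

$$h|t|\lesssim|W^{1/2}E\,t\mathbf 1|\le1+|W^{1/2}Eg_0|\lesssim\beta^{-1/2}h^{-2}.$$

Thus $|g|^2=mt^2+|g_0|^2\lesssim\beta^{-1}h^{-8}$. ∎

### 3.2 A crossing inequality

A *planar network* is a symmetric matrix $K$ with nonpositive off-diagonal entries and zero row sums whose graph is connected and drawn without crossings in a closed disc. The $m$ nodes of $\mathcal B$ lie on the boundary circle, and the other nodes form $\mathcal I$. Our stiffness matrix is such a network.

Put $c_{xz}=-K_{xz}$ for $x\ne z$, and $c_{\max}=\max_{x\in\mathcal B}K_{xx}$. For a diagonal matrix $R\succeq0$, let $\Lambda(R)$ be the Schur complement of $K+R$ onto $\mathcal B$. Nonempty sets $A,B,C,D\subset\mathcal B$ are *in cyclic order* if they lie in four disjoint arcs that occur in this order.

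An *excursion through* $P\subset\mathcal I$ is a sequence of adjacent nodes that starts and ends in $\mathcal B$ and whose other nodes, if any, lie in $P$. We use planarity only through the following consequence of the Jordan curve theorem.

**(P)** If the four end points of two excursions are distinct and alternate on the circle, then the excursions have a common node in $\mathcal I$.

Consider the random walk that moves from $x$ to $z$ with probability $c_{xz}/K_{xx}$. It is stopped on reaching $\mathcal B$ after at least one step. For $x\in\mathcal B$, let $\pi(x,P,C)$ be the probability that the walk from $x$ is an excursion through $P$ ending in $C$.

**Lemma 2.** *Let $A,B,C,D$ be in cyclic order, with $a_1,\dots,a_k\in A$ and $b_1,\dots,b_k\in B$. Let $P_1,\dots,P_k\subset\mathcal I$ be pairwise disjoint, and let $Q_1,\dots,Q_k\subset\mathcal I$ be pairwise disjoint. Then*

$$\prod_{i=1}^k\pi(a_i,P_i,C)\prod_{j=1}^k\pi(b_j,Q_j,D)\le2^{-k^2}.$$

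*Proof.* Start the walk at $x\in P_i\cap Q_j$ and run it until it first leaves $P_i\cap Q_j$. Let $p_{ij}(x)$ be the probability that it then lies in $(P_i\setminus Q_j)\cup C$. Let $q_{ij}(x)$ be the probability that it lies in $(Q_j\setminus P_i)\cup D$. These two sets are disjoint, so $p_{ij}+q_{ij}\le1$. Therefore $P_i\cap Q_j$ is covered by

$$F_{ij}=\{x:p_{ij}(x)\le\tfrac12\},\qquad G_{ij}=\{x:q_{ij}(x)\le\tfrac12\}.$$

Call $(i,j)$ *horizontal* if every excursion from $a_i$ to $C$ through $P_i$ meets $F_{ij}$. Call it *vertical* if every excursion from $b_j$ to $D$ through $Q_j$ meets $G_{ij}$. Every pair has at least one of these properties. Otherwise (P) would give a node of $P_i\cap Q_j$ outside $F_{ij}\cup G_{ij}$.

Fix $i$, and let $J_i$ be the set of $j$ for which $(i,j)$ is horizontal. For $j\in J_i$, the first visit of the walk from $a_i$ to $F_{ij}$ starts a trial. The trial ends when the walk next leaves $P_i\cap Q_j$, and it succeeds if the walk is then in $(P_i\setminus Q_j)\cup C$.

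The sets $Q_j$ are disjoint, so no trial starts before the previous one has ended. By the strong Markov property, each trial succeeds with conditional probability at most $1/2$. On an excursion through $P_i$ to $C$, all $|J_i|$ trials take place and succeed. Hence $\pi(a_i,P_i,C)\le2^{-|J_i|}$.

In the same way, each vertical pair $(i,j)$ contributes a factor $1/2$ to the bound for $\pi(b_j,Q_j,D)$. Multiplying the $2k$ bounds proves the lemma. ∎

**Theorem 1.** *For every planar network, all sets $A,B,C,D$ in cyclic order, all diagonal $R,R'\succeq0$ and all $k\ge1$,*

$$\sigma_k\big(\Lambda(R)_{AC}\big)\,\sigma_k\big(\Lambda(R')_{BD}\big)\le m^3c_{\max}^2\,2^{-k}. \tag{5}$$

*Proof.* Denote the two singular values by $\sigma$ and $\sigma'$. We may assume that both are positive, so that $k\le m$.

Let $U$ contain the first $k$ left singular vectors of $\Lambda(R)_{AC}$. As in [22], choose $k$ rows of $U$ whose square submatrix $U_0$ has the largest determinant in modulus. Label them $a_1,\dots,a_k$ in their order along the arc containing $A$. By Cramer's rule, the entries of $UU_0^{-1}$ have modulus at most 1.

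Put $s_i=(-1)^i$ and $w=UU_0^{-1}s$. Then $w_{a_i}=s_i$ and $|w|\le k\sqrt m\le m^{3/2}$. Hence there is $g\in\mathbb R^C$ with

$$-\Lambda(R)_{AC}\,g=w,\qquad |g|\le m^{3/2}/\sigma .$$

Let $y$ equal $g$ on $C$, vanish on $\mathcal B\setminus C$, and satisfy $(K+R)y=0$ on $\mathcal I$. Then

$$\sum_zc_{a_iz}\,y_z=s_i\qquad(i=1,\dots,k). \tag{6}$$

Let $P_i$ be the set of nodes other than $a_i$ that can be reached from $a_i$ by a path whose subsequent nodes all lie in $\mathcal I$ and satisfy $s_iy>0$. Put $v=\max(s_iy,0)$. For $x\in P_i$,

$$K_{xx}v_x\le(K_{xx}+R_{xx})\,s_iy_x=\sum_zc_{xz}\,s_iy_z\le\sum_zc_{xz}v_z .$$

Thus $v$ is a submartingale along the walk until the walk leaves $P_i$. At the first positive time at which the walk from $a_i$ is outside $P_i$, we have $v=0$ unless the walk is in $C$. Optional stopping and (6) give

$$1\le\sum_zc_{a_iz}v_z\le c_{\max}\,|g|\;\pi(a_i,P_i,C).$$

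Therefore

$$\pi(a_i,P_i,C)\ge\frac{\sigma}{m^{3/2}c_{\max}}>0. \tag{7}$$

We next show that the sets $P_i$ are pairwise disjoint. This is clear for indices of opposite parity. Suppose that $P_i$ meets $P_{i'}$, where $i<i'$ have the same parity. Then there is an excursion from $a_i$ to $a_{i'}$ on whose inner nodes $s_iy>0$. By (7), there is also an excursion from $a_{i+1}$ to $C$ on whose inner nodes $s_iy<0$. Their end points alternate, which contradicts (P).

The same construction for $\Lambda(R')_{BD}$ gives nodes $b_j$ and disjoint sets $Q_j$ that satisfy the analogue of (7) with $\sigma'$. The walk does not depend on $R$ or $R'$, so Lemma 2 applies and yields

$$\Big(\frac{\sigma\sigma'}{m^3c_{\max}^2}\Big)^k\le2^{-k^2}.$$

This is (5). ∎

### 3.3 Hierarchical structure

Theorem 1 does not say which of the two blocks is compressible. The next lemma shows that a choice between them is enough. Put $\nu=2\lceil\log_2m\rceil+1$.

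**Lemma 3.** *Suppose that some unordered pairs of disjoint subsets of $\mathcal B$ are called light. Assume that $(A,C)$ or $(B,D)$ is light whenever $A,B,C,D$ are in cyclic order, and that every pair containing a singleton is light. Then every $T\subset\mathcal B$ with $|T|\ge4$ splits into sets $T_1,T_2$ of size at most $6|T|/7$ such that $T_1\times T_2$ is a disjoint union of at most $\nu$ products of light pairs. The split is found by at most $\nu$ choices between two crossing pairs.*

*Proof.* Give $T$ the cyclic order of the circle and divide it into four consecutive parts whose sizes differ by at most 1. One pair of opposite parts is light. Call it $(A,C)$, and call the other two parts gaps.

Consider the gap $J$ that follows $A$ and precedes $C$. If $|J|\ge2$, divide it into consecutive halves $J_1,J_2$. The sets $A,J_1,J_2,C$ are in cyclic order, so $(J_1,C)$ or $(A,J_2)$ is light.

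- If $(J_1,C)$ is chosen, add $J_1$ to $A$ and continue with the gap $J_2$.
- If $(A,J_2)$ is chosen, add $J_2$ to $C$ and continue with the gap $J_1$.

In each case $A\times C$ grows by one light product. When $|J|=1$, add $J$ to $A$, which also contributes one light product. The gap is removed in at most $\lceil\log_2m\rceil$ steps.

Remove the other gap in the same way, with the roles of $A$ and $C$ exchanged. The final sets $T_1=A$ and $T_2=C$ each contain at least $\lfloor|T|/4\rfloor\ge|T|/7$ nodes. ∎

A *balanced tree* has root $\mathcal B$, splits each set $T$ with $|T|\ge4$ into two children of size at most $6|T|/7$, and has the smaller sets as leaves. Its depth is $O(\log m)$.

A symmetric matrix is *hierarchical of rank $r$* on this tree if its block $T_1\times T_2$ has rank at most $r$ for every pair of siblings. When these blocks are stored in factored form, a product with a vector costs $O(mr\log m)$ operations.

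For $k\ge2$, put $\theta_k=m^{3/2}c_{\max}2^{-k/2}$. Call $(A,C)$ *$k$-light* if $\sigma_k(\Lambda(R)_{AC})\le\theta_k$ for all diagonal $R\succeq0$. If this fails for one $R$, then (5) shows that every crossing pair is $k$-light. Thus $k$-light pairs satisfy the assumptions of Lemma 3.

**Theorem 2.** *For every planar network with $m\ge2$ and every $0<\varepsilon<1$, there is a balanced tree with the following property. For every diagonal $R\succeq0$, the matrix $\Lambda(R)$ is within $\varepsilon c_{\max}$, in spectral norm, of a hierarchical matrix on this tree of rank $O(\log m\,\log(m/\varepsilon))$. The implied constant is absolute.*

*Proof.* Apply Lemma 3 recursively with $k$-light pairs. Each sibling block is within $\nu\theta_k$ of a matrix of rank at most $\nu k$. The errors on one level form a block diagonal matrix, so the total error is $O(\nu\theta_k\log m)$. This is at most $\varepsilon c_{\max}$ for some $k=O(\log(m/\varepsilon))$. ∎

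## 4 Preconditioning

We return to (A1)–(A3). We first approximate $\Lambda$ and $\Gamma$ on a common tree, and then analyze the resulting preconditioner.

### 4.1 A new preconditioning method

Let $X=\mathrm{diag}(\Lambda,\Gamma)$. Each boundary node now carries two indices, and $X_{AC}=\mathrm{diag}(\Lambda_{AC},\Gamma_{AC})$. A product with $X$ requires three solves. The matrix $\Gamma$ inherits the crossing property because it is a derivative of Dirichlet-to-Neumann matrices.

**Lemma 4.** *Let $k\ge2$ and $q=3k$. There is $\delta=O(\kappa h^{-3}2^{-k/4})$ such that, for all sets $A,B,C,D$ in cyclic order,*

$$\min\{\sigma_{q+1}(X_{AC}),\ \sigma_{q+1}(X_{BD})\}\le\delta . \tag{8}$$

*Proof.* Let $t>0$, and let $Z$ consist of the interior rows of $WE$. Minimizing $(Eg+v)^T(K+tW)(Eg+v)$ over vectors $v$ supported in $\mathcal I$ gives

$$\Lambda(tW)=\Lambda+t\Gamma-t^2Z^T(K_{\mathcal{II}}+tW_{\mathcal{II}})^{-1}Z .$$

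Since $\|Z\|\lesssim1$, it follows from (2) that

$$\big\|\Gamma-t^{-1}\big(\Lambda(tW)-\Lambda\big)\big\|\lesssim th^{-2}.$$

One of the two pairs is $k$-light. On that pair, the block of $\Lambda$ is within $\theta_k$ of a matrix of rank at most $k$. The block of $\Gamma$ is within $2\theta_k/t+O(th^{-2})$ of a matrix of rank at most $2k$. Take $t=2^{-k/4}$ and use $\theta_k\lesssim\kappa h^{-3}2^{-k/2}$. ∎

We take $\delta$ to be a fixed multiple of $\kappa h^{-3}2^{-k/4}$, and put $r=\nu q$. If $q\ge m$, we compute $X$ column by column and symmetrize it. Otherwise we build the tree in rounds, combining Lemma 3 with the peeling method of [16].

At the start of round $t=0,1,\dots$, we have a partition $\mathcal T_t$ of $\mathcal B$ and the sum $X_t$ of the off-diagonal blocks stored so far. Initially $\mathcal T_0=\{\mathcal B\}$ and $X_0=0$.

To multiply a block $X_{AC}$ with $A,C\subset T\in\mathcal T_t$ by a vector, we place that vector on $C$ and zeros on $T\setminus C$. We do this for all $T$ at once, multiply the combined vector by $X-X_t$, and read off the entries in $A$. With products computed in this way, each round treats all $T\in\mathcal T_t$ with $|T|\ge4$ simultaneously, in two steps.

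1. Run the bisection of Lemma 3. At each choice, multiply both blocks by fresh standard Gaussian matrices with $q+3$ columns. Choose the block whose sample has the smaller $\sigma_{q+1}$.
2. Multiply $X_{T_1T_2}$ by a fresh standard Gaussian matrix with $r+2$ columns. Let $U$ be an orthonormal basis of the range of the sample, and compute $V\approx X_{T_2T_1}U$. Store $UV^T$ and its transpose as the two off-diagonal blocks.

After the last round, at most six further products give the diagonal blocks of the leaves, which we symmetrize. Call the result $\widehat X$.

**Lemma 5.** *Suppose that each product $Xv$ is computed with error at most $\delta|v|$. The method uses $O(k\log^2m)$ such products and $m\,\mathrm{poly}(k,\log m)$ other operations. The matrix $\widehat X$ is hierarchical of rank $O(k\log m)$. With probability at least $1-1/n$,*

$$\|X-\widehat X\|\le n^{O(\log m)}\delta .$$

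*Proof.* The case $q\ge m$ is immediate. Otherwise there are $O(\log m)$ rounds with $O(k\log m)$ products each, which gives the operation counts.

We use two sampling estimates in the manner of [17]. Let $Z$ be a block, and let $V_1$ contain its first $j$ right singular vectors, or all of them if there are fewer. Let $\Xi$ be Gaussian with $j+2$ columns, and let $Y=Z\Xi+N$, where $N$ is an arbitrary error. Suppose that $\|\Xi\|_F$ and $\|(V_1^T\Xi)^+\|$ are at most $\Theta$. If $P_Y$ is the orthogonal projector onto the range of $Y$, then

$$\Theta^{-1}\sigma_j(Z)-\|N\|\le\sigma_j(Y)\le\Theta\sigma_j(Z)+\|N\|, \tag{9}$$

$$\|(I-P_Y)Z\|\le(1+\Theta^2)\sigma_{j+1}(Z)+\Theta\|N\|. \tag{10}$$

For the lower bound in (9), multiply $Z\Xi$ by the transpose of the first $j$ left singular vectors. The upper bound is immediate. For (10), put $Z_2=Z(I-V_1V_1^T)$ and $H=(V_1^T\Xi)^+V_1^T$. Then $Z-YH=Z_2-Z_2\Xi H-NH$.

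Each $\Xi$ is drawn after its block has been determined, so $V_1^T\Xi$ is standard Gaussian. The mean of the inverse Wishart distribution gives $\mathbb E\|(V_1^T\Xi)^+\|_F^2\le j$; see [17, Section 10]. There are $O(m\log m)$ samples, all of polynomial size. By Markov's inequality and a union bound, a single $\Theta=n^{O(1)}$ works for all samples with probability at least $1-1/n$. Assume this event.

Put

$$e_t=\delta+\Big\|X-X_t-\bigoplus_{T\in\mathcal T_t}X_{TT}\Big\| .$$

In round $t$, a combined vector $v$ is multiplied by $\bigoplus_TX_{TT}$ with error at most $e_t|v|$. Hence every sample has $\|N\|\le n^{O(1)}e_t$.

By (8) and (9) with $j=q+1$, every block chosen in step 1 has $\sigma_{q+1}\le n^{O(1)}e_t$. A block belonging to a single node has rank at most $2\le q$. Since $X_{T_1T_2}$ is a sum of at most $\nu$ such blocks,

$$\sigma_{r+1}(X_{T_1T_2})\le n^{O(1)}e_t .$$

By (10) with $j=r$, and the error bound for $V$, we get $\|X_{T_1T_2}-UV^T\|\le n^{O(1)}e_t$. Therefore $e_{t+1}\le n^{O(1)}e_t$. Since $e_0=\delta$, the claim follows after $O(\log m)$ rounds and the computation of the leaves. ∎

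Let $\widehat\Lambda$ and $\widehat\Gamma$ be the submatrices of $\widehat X$ that correspond to $\Lambda$ and $\Gamma$. The preconditioner for (4) is $\widehat{\mathcal P}$ in (3) with

$$\widehat S=\widehat\Gamma+\beta\widehat\Lambda L^{-1}\widehat\Lambda . \tag{11}$$

The next lemma is standard hierarchical matrix algebra [18], carried out without truncation.

**Lemma 6.** *If $\widehat S$ is positive definite, it can be factored and its inverse applied in $m\,\mathrm{poly}(k,\log m)$ operations.*

*Proof.* Let $\Delta=\beta L^{-1}$, and let $T_1,T_2$ be the children of $T$. Then

$$(\widehat\Lambda\Delta\widehat\Lambda)_{T_1T_2}
=\widehat\Lambda_{T_1T_1}\Delta_{T_1}\widehat\Lambda_{T_1T_2}
+\widehat\Lambda_{T_1T_2}\Delta_{T_2}\widehat\Lambda_{T_2T_2}
+\widehat\Lambda_{T_1T^c}\Delta_{T^c}\widehat\Lambda_{T^cT_2}.$$

The first two terms have rank $O(r)$. The last is a sum over the nonroot tree sets $T'\supseteq T$. If $T''$ is the sibling of $T'$ and $\widehat\Lambda_{T'T''}=UV^T$, the corresponding summand is $U_{T_1}(V^T\Delta_{T''}V)U_{T_2}^T$. Its middle factor is computed once for each $T'$. The leaf blocks are obtained in the same way. Thus $\widehat S$ is hierarchical of rank $O(r\log m)$, and its factors are found at the stated cost.

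Write $\widehat S_{TT}=G+UV^T$, where $G$ consists of the diagonal blocks of the two children. Both $G$ and $\widehat S_{TT}$ are positive definite. With $U'=G^{-1}U$, the Woodbury formula gives

$$\widehat S_{TT}^{-1}=\big(I-U'(I+V^TU')^{-1}V^T\big)G^{-1}.$$

Precompute $U'$ and the small inverse from the leaves upward. An application of $\widehat S_{TT}^{-1}$ then calls each child once, which gives the stated cost. ∎

### 4.2 Spectral analysis of the preconditioner

Fix $\beta_0\in(0,1]$, and take $k$ to be a sufficiently large multiple of $\ell^2+\log(\kappa/\beta_0)$, rounded up. We can now state the main result.

**Theorem 3.** *Assume (A1)–(A3). The matrices $\widehat\Lambda$ and $\widehat\Gamma$ are constructed with*

$$O\big(\ell^4+\ell^2\log(\kappa/\beta_0)\big)$$

*solves, each of relative accuracy $2^{-O(k)}$, and $n\,\mathrm{polylog}(\kappa/(\beta_0h))$ other operations. With probability at least $1-1/n$, the following hold simultaneously for all $\beta\in[\beta_0,1]$.*

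*(a) The matrix $\widehat S$ is positive definite, and the eigenvalues of $\widehat S^{-1}S$ lie in $[0.95,4.25]$. If $A_{11}$ is inverted exactly, the spectrum of $\mathcal A\widehat{\mathcal P}^{-1}$ consists of these $m$ eigenvalues and $2n$ copies of 1.*

*(b) Factoring $\widehat S$ and applying its inverse cost $m\,\mathrm{polylog}(\kappa/(\beta_0h))$ operations and no further solves. Applying $\widehat{\mathcal P}^{-1}$ adds two solves and $O(n)$ operations.*

*Consequently, for $0<\varepsilon<1$, the system (1) can be solved to relative Euclidean error $\varepsilon$, with probability $1-O(1/n)$, in an expected*

$$n\,\mathrm{polylog}\frac{\kappa}{\beta h\varepsilon}$$

*arithmetic operations, including all solves.*

*Proof.* The operation counts for the construction follow from Lemma 5 and $\log n\lesssim\ell$. By (2), solves of relative accuracy $2^{-O(k)}$ give products as accurate as that lemma requires.

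Put $e=\|X-\widehat X\|$. On the event of Lemma 5,

$$e\le2^{O(\ell^2)}\,\kappa\,2^{-k/4}.$$

For any fixed $c>0$, our choice of $k$ can make $e\le c\,\beta_0h^9/\kappa$. Since $\|\Lambda\|\lesssim\kappa$ and $\|L^{-1}\|\le h^{-1}$,

$$\|\widehat S-S_0\|\le e+h^{-1}e\,(2\|\Lambda\|+e)\lesssim c\,\beta_0h^8 .$$

For small $c$, Lemma 1 bounds this by $\lambda_{\min}(S_0)/20$ for every $\beta\in[\beta_0,1]$. Hence

$$\tfrac{19}{20}S_0\preceq\widehat S\preceq\tfrac{21}{20}S_0,\qquad
\tfrac{20}{21}\widehat S\preceq S\preceq\tfrac{80}{19}\widehat S .$$

Together with (3), this proves (a). Part (b) follows from Lemma 6 and (4), because $M_b$ is cyclic tridiagonal.

For the last claim, take $\beta_0=\beta$ and reduce (1) to $Sg=d$ by block elimination. The iteration

$$g\leftarrow g+\tfrac25\widehat S^{-1}(d-Sg)$$

contracts the error by the factor $0.7$ in the $\widehat S$-norm.

The matrices $\mathcal A$, $A_{11}^{-1}$, $\widehat S$ and $\widehat S^{-1}$ have norms at most $\rho^{O(1)}$, where $\rho=\kappa/(\beta h)$. Let $x^*$ be the solution of (1). A relative error $\eta$ in each solve therefore perturbs each step, and the final back substitution, by at most $\rho^{O(1)}\eta\,(|g|+|x^*|)$.

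Take $\eta=\varepsilon\rho^{-C}$ with a sufficiently large constant $C$. The error then contracts by $0.8$ per step, up to an additive term $\rho^{O(1)}\eta|x^*|$. Starting from zero, $O(\log(\rho/\varepsilon))$ steps give the required accuracy. The solver quoted in Section 2.1 now yields the total cost. ∎

By (a), the conjugate gradient method for $S$ with preconditioner $\widehat S$ reduces the energy error to at most $2\cdot0.36^j$ times its initial value in $j$ exact steps.

## 5 Examples

The following analytical examples show why the tree must be adapted and why planarity is needed. No numerical experiments are reported.

### 5.1 Example 1

Take an $N\times N$ grid of interior nodes, and extend each row and each column by one boundary node at both ends. Give horizontal edges weight 1 and vertical edges weight $1/\kappa$.

Let $\Lambda^0$ and $E^0$ belong to the network with the vertical edges removed. The only nonzero off-diagonal entries of $\Lambda^0$ are $-1/(N+1)$, between the two ends of each row. If $K_v$ is the Laplacian of the vertical edges with unit weights, energy minimization gives

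$$0\preceq\Lambda-\Lambda^0\preceq\kappa^{-1}(E^0)^TK_vE^0 .$$

Since $\|K_v\|\le4$ and $\|E^0\|^2\le n\le5N^2$, we have $\|\Lambda-\Lambda^0\|\le1/(4N)$ for $\kappa\ge80N^3$.

Fix a split of the boundary into two arcs with at least $N$ nodes each. It separates the ends of at least $N$ of the $2N$ grid lines. This is clear if the smaller arc contains both ends of no line. Otherwise that arc contains one whole side and misses the opposite side.

Hence, for this network or its rotation by a right angle, the off-diagonal block has at least $N/2$ singular values of size at least $1/(4N)$. No such split fixed in advance can serve all networks in Theorem 2.

### 5.2 Example 2

Place the rows and the columns of Example 1 in two different layers of a three-dimensional grid, and give all of them unit weights. Join the layers by edges whose weights tend to zero. All $N$ singular values of both crossing blocks then tend to $1/(N+1)$. Thus (5) fails without planarity when $N$ is large.

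## 6 Conclusion

For Neumann boundary control on nonobtuse, shape-regular triangulations of simply connected polygons, we have constructed a randomized preconditioner whose eigenvalue bounds are independent of the mesh, the regularization parameter, the observation region and the scalar coefficient. Its cost is nearly linear and depends on the contrast and the regularization parameter only through logarithms. The reason is that, in a planar network, many independent channels cannot cross many others.

The results are stated in exact arithmetic, and the logarithmic factors have not been optimized. The proof does not cover three dimensions or stiffness matrices with positive off-diagonal entries.
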